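# THE PRICE OF LAGGING: SHARP ERROR FLOORS FOR RMS STABILIZATION UNDER ROUND-ROBIN ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagged RMS stabilization divides each client update by a scale computed from earlier updates. This preserves descent under independent sampling, but an asynchronous queue can make the next client predictable. We study $N\ge3$ clients arriving in round-robin order with exact gradients, RMS decay $\beta\in[1/2,1)$, and clipping ratio at least two. We determine, up to absolute constants, the largest squared gradient norm at which the server can come to rest. Let $\zeta^2$ be the client heterogeneity and $\theta=N\ln(1/\beta)$. For many clients and sufficiently wide clipping, we also obtain sharp constants. The floor is asymptotic to $(\theta/4\pi)^2\zeta^2$ as $\theta\to0$, and to $\max\{1,\theta/\ln(N\theta)-1\}\zeta^2$ as $\theta\to\infty$. Without the lag it never exceeds $\zeta^2$, so lagging can increase the floor by a factor of order $N/\ln N$. The constant $4\pi$ comes from an exact identity: the RMS recursion traces a polygon of length $\theta$ in the hyperbolic plane.

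## 1 INTRODUCTION

An asynchronous federated server processes client updates in completion order. When latencies are equal and ties are broken consistently, that order is round-robin. Participation is then perfectly balanced, and at a fixed model the client gradients in each round average to the global gradient. The identity of the next client, however, is fully determined by the past.

HERA (Anonymous, 2026) combines lagged RMS stabilization with an anchored Anderson correction. With a stepsize-scaled anchor, it attains $O(K^{-1/2})$ stationarity after $K$ arrivals if each arrival is conditionally uniform. For other arrivals, its Theorem 4.2 and equation (21) retain a term of order $\kappa^2\chi^2\zeta^2$. Here $\kappa$ is the ratio of the two clipping thresholds, and $\chi^2=N-1$ whenever the queue determines the next client. The authors observe that this term may be conservative and leave the use of long-run participation frequencies to further analysis. This raises the question:

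*How much of the selection-bias term is unavoidable when participation is perfectly balanced?*

We answer it with matching bounds in $N$, $\beta$, and $\kappa$. The floor is positive, so long-run frequencies cannot replace conditional probabilities. For fixed $\kappa$, the factor $N$ can be removed. For fixed $\beta$ and $\kappa\ge N$, all of that factor except a logarithm is unavoidable.

**Related work.** Reddi et al. (2018) used periodic gradients to show that adaptive methods can move in the wrong direction. Shi et al. (2021) and Zhang et al. (2026) prove that shuffled RMSprop and Adam reach a neighborhood of stationarity when $\beta$ is large, and give divergence examples when it is small. Recent calculations of periodic drift concern particular gradient sequences: period-three examples in Heilman & Mohanty (2026), and a rare-token model in Kar (2026), where the parameter $N(1-\beta)$ also appears. We maximize over all periodic sequences. We are not aware of earlier matching bounds or sharp constants for this extremal problem.

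Lagging the denominator is the decorrelation device of AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024). Appendix B of the latter already notes that the guarantee can fail under sampling without replacement. We determine the size of this failure for a fixed cyclic order. It is distinct from the bias caused by unequal participation, which Mahran et al. (2026) remove by rescaling.

Three ingredients of our proofs have precedents. Telescoping logarithms of the RMS state appears in Défossez et al. (2022) and Xie & Li (2024). Freezing the iterate over a round is standard for incremental methods (Mishchenko et al., 2020). Our bound for the unlagged method extends the mean–median inequality of Hotelling & Solomons (1932).

**Contributions.** Our results fall into three parts.

- We represent the RMS recursion as a hyperbolic polygon. For every fixed $\theta$, this gives the exact many-client limit of the largest unclipped drift at a stationary point.
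- For round-robin arrivals, $N\ge3$, $\beta\ge1/2$, and $\kappa\ge2$, we determine the floor up to absolute constants. For wide clipping we obtain sharp constants in three regimes, including a transition at $\theta\sim2\ln N$. The upper bounds hold for limits of exact-gradient runs in every dimension, and scalar quadratics realize the lower bounds.
- For noisy gradients and any order that serves each client once per round, we prove a finite-time bound with selection term $\kappa^2\min\{\theta^2,1\}\zeta^2$. For fixed $N$ and thresholds, the worst-case round-robin rate with stepsize $K^{-1/2}$ and a stepsize-scaled anchor is $O(K^{-1/2})$ exactly when $1-\beta=O(K^{-1/4})$.

**Notation.** Norms are Euclidean unless marked otherwise, and $\odot,\oslash$ act coordinatewise. For an $N$-periodic sequence, $\operatorname{av}$ and $\operatorname{var}$ are its mean and variance over one period, and $\bar g=\operatorname{av}(g)$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants, and $a\sim b$ if $a/b\to1$. Throughout,

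$$N\ge3,\qquad \tfrac12\le\beta<1,\qquad h=\ln(1/\beta),\qquad \theta=Nh,\qquad \kappa=q_{\max}/q_{\min}\in[2,\infty].$$

## 2 FROM BALANCED ARRIVALS TO HYPERBOLIC POLYGONS

We state the server update, reduce its resting points to a problem about periodic sequences, and describe the geometry of that problem.

### 2.1 ASYNCHRONOUS UPDATES WITH LAGGED RMS

Let $f=N^{-1}\sum_i f_i$. Arrival $k$ supplies $G_k=\nabla f_{i_k}(x_{k-\tau_k})$, to which Section 4.2 adds noise. Put $\psi(y)=\operatorname{clip}(y,q_{\min},q_{\max})$ with $q_{\min}>0$. Starting from $v_{-1}=0$, the server computes

$$
\begin{aligned}
r_k&=-\eta\,G_k\oslash\psi(\sqrt{v_{k-1}}),& v_k&=\beta v_{k-1}+(1-\beta)G_k\odot G_k,\\
x_{k+1}&=x_k+r_k+e_k,& \|e_k\|&\le\Gamma\|r_k\|.
\end{aligned}\tag{1}
$$

The correction $e_k$ is arbitrary within its budget, so (1) covers every anchored history rule. *Round-robin arrivals* have $i_k=1+(k\bmod N)$ and $\tau_k=\min\{k,N-1\}$. The *unlagged* variant uses $v_k$ in the denominator.

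HERA accumulates squared displacements instead of squared gradients. With one local step and unit staleness weight, its iterates $X_k$ on $F_i(X)=\eta^{-2}f_i(\eta X)$ give (1) through $x_k=\eta X_k$. This change of scale preserves the smoothness constant and the ratio $\|\nabla f\|/\zeta$. We omit the offset $\varepsilon_{\rm rms}$ inside the clip. Our upper bounds on the floor hold for any offset, and each strictly reversing profile below remains so for a sufficiently small offset.

### 2.2 GRADIENT PROFILES AND THE FLOOR

At a fixed model, one coordinate of the client gradients forms a *profile* $g\in\mathbb R^N$, which we extend periodically. Its periodic RMS state and mean normalized update are

$$y_k^2=(1-\beta)\sum_{j\ge0}\beta^jg_{k-j}^2,\qquad H(g)=\operatorname{av}\!\left(\frac{g_k}{\psi(y_{k-1})}\right).$$

For example, $\beta=1/2$ and $g=(-1,1,0)$ give $y_0^2=3/7$ and $y_1^2=5/7$. Without clipping, $3H=\sqrt{7/5}-\sqrt{7/3}<0$, although $\bar g=0$.

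Call $g$ *reversing* if $\bar g>0$ and $H(g)\le0$, and *strictly reversing* if also $H(g)<0$. Define

$$\phi(g)=\frac{\bar g^2}{\operatorname{var}(g)},\qquad \Phi=\sup\{\phi(g):g\text{ is reversing}\}.$$

Scaling $g$ and both thresholds together leaves $H$ and $\phi$ unchanged. Thus $\Phi$ depends only on $(N,\beta,\kappa)$. Define $H^\circ$ and $\Phi^\circ$ in the same way with $y_k$ in place of $y_{k-1}$. Section 4 transfers bounds on these quantities to the iterates.

### 2.3 THE GEOMETRY OF THE RMS RECURSION

Equip the half-plane $y>0$ with the hyperbolic metric $(dX^2+dy^2)/y^2$. For a nonzero profile, set

$$\nu=\frac{1-\beta}{\sqrt\beta},\qquad Z_k=\Big(\nu\sum_{j=1}^kg_j,\ y_k\Big).$$

**Lemma 2.1.** *The hyperbolic distance from $Z_{k-1}$ to $Z_k$ is $d_k=h+\ln(y_k/y_{k-1})$. In particular, $\sum_{k=1}^Nd_k=\theta$ for every nonzero profile.*

The polygon closes exactly when $\bar g=0$. Its total unclipped update, multiplied by $\nu$, is then a Riemann sum for $\oint dX/y$, the signed hyperbolic area. Maximizing the drift is therefore an isoperimetric problem.

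**Proposition 2.1 (Drift at a stationary point).** *Take $\psi(y)=y$, fix $\theta>0$, and let $\beta=e^{-\theta/N}$. Then*

$$\lim_{N\to\infty}\ \sup_{g\ne0,\ \bar g=0}|H(g)|=\frac{\sqrt{\theta^2+4\pi^2}-2\pi}{\theta}.$$

Appendix A proves both statements.

## 3 THE SIZE OF THE FLOOR

The first result holds uniformly over the whole parameter range.

**Theorem 3.1.** *For $N\ge3$, $\beta\in[1/2,1)$, and $\kappa\in[2,\infty]$,*

$$\Phi\asymp\min\Big\{\theta^2,\ 1+\frac{\theta}{D}\Big\},\qquad D=\ln N+\frac{\sqrt{N\theta\ln\kappa}}{\kappa},$$

*where the second term of $D$ is zero if $\kappa=\infty$.*

**Theorem 3.2 (Sharp constants).** *Consider any sequence of parameters in the same range.*

*(a) If $\theta\to0$ and $N\to\infty$, then $\Phi\sim\theta^2/(16\pi^2)$.*

*(b) If $\theta\to\infty$ and $\kappa\ge\sqrt{N\theta}$, then*

$$\Phi\sim\max\Big\{1,\ \frac{\theta}{\ln(N\theta)}-1\Big\}.$$

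All lower bounds in these two theorems are witnessed by strictly reversing profiles.

**Theorem 3.3 (No lag).** *For all parameters in the same range, $\Phi^\circ\le1$. Moreover, $\Phi^\circ\to1$ as $\theta,\kappa\to\infty$.*

**Three mechanisms.** For small $\theta$, an asymptotically worst profile lists the quantiles of a Student $t_3$ law in decreasing order. It corresponds to a small circle in the geometry above. For $1\ll\theta\le2\ln N$, the worst case makes RMS act as a sign method, and the floor is the largest squared gap between a mean and a median. Beyond that range, a run of zero gradients drains the RMS state. One opposing client is then divided by a very small denominator and cancels the rest of the round.

Only the last mechanism requires the lag. For fixed $\beta$ and $\kappa\ge N\to\infty$,

$$\Phi\sim\frac{N\ln(1/\beta)}{2\ln N},\qquad\text{whereas}\qquad\Phi^\circ\to1.$$

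Appendix A proves the upper bounds. Appendix B gives the constructions and completes the proofs.

## 4 CONVERGENCE ANALYSIS

We first relate $\Phi$ to the limiting behavior of (1). We then give a finite-time bound that allows noise and changing arrival orders.

### 4.1 LIMITS AND TRAPPED RUNS

**Assumption 4.1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth, $f\ge f_*$, and $N^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.*

**Theorem 4.1.** *Consider (1) with round-robin arrivals and exact gradients, using stepsize $\eta_t>0$ and anchor budget $\Gamma_t$ in round $t$.*

*(a) Under Assumption 4.1, if $\sum_t\eta_t=\infty$, $\Gamma_t\to0$, and $x_k\to x_\infty$, then*

$$\|\nabla f(x_\infty)\|^2\le\Phi\,\zeta^2.$$

*For the unlagged variant, the same statement holds with $\Phi^\circ$.*

*(b) Let $g$ be strictly reversing. Take $f_i(x)=x^2/2+(g_i-\bar g)x$ and $x_0=\bar g+1$, so that $\zeta^2=\operatorname{var}(g)$. There is $c>0$, depending only on $N$, $q_{\min}$, and an upper bound on $\|g\|_\infty$, such that*

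$$\sup_t\eta_t\le ch|H(g)|,\qquad \sup_t\Gamma_t\le c|H(g)|$$

*imply*

$$|f'(x_k)|^2\ge\phi(g)\,\zeta^2\qquad\text{for every }k.$$

*If also $\sum_t\eta_t^2<\infty$ and $\Gamma_t=O(\eta_t)$, the iterates converge.*

Thus Theorems 3.1 and 3.2 also describe the worst value of $\|\nabla f(x_\infty)\|^2/\zeta^2$ over the runs in (a). Part (b) holds for every choice of corrections within the budget, including corrections that know the minimizer.

### 4.2 A FINITE-TIME BOUND FOR BALANCED QUEUES

**Assumption 4.2.** *Each round $tN\le k<(t+1)N$ contains every client once, and $\tau_k\le\tau_{\max}$. Conditionally on the past and on $(i_k,\tau_k)$, the error $G_k-\nabla f_{i_k}(x_{k-\tau_k})$ has mean zero and second moment at most $\sigma^2$.*

**Theorem 4.2.** *Suppose Assumptions 4.1 and 4.2 hold and $\kappa<\infty$. There are $c,C>0$, depending only on $L,N,\tau_{\max},q_{\min},q_{\max}$, such that for $\eta+\Gamma^2\le c$ and every multiple $K$ of $N$,*

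$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le C\left[\frac{f(x_0)-f_*}{K\eta}+(\eta+\Gamma^2)(\sigma^2+\zeta^2)+\frac{\zeta^2}{K}\right]+\kappa^2\min\{\theta^2,1\}\,\zeta^2.$$

*If the denominator is instead held fixed during each round, the last term can be deleted.*

**Corollary 4.1.** *Fix $N\ge3$ and thresholds with $2\le\kappa<\infty$. Use round-robin arrivals, $\eta=K^{-1/2}$, $\Gamma=O(\eta)$, and $\beta=\beta_K\in[1/2,1)$, with $K$ a multiple of $N$. Let $\mathcal E_K$ be the supremum of the left side above over instances with $L\le1$ and $\sigma,\zeta,f(x_0)-f_*\le M$. If the fixed constant $M$ is large enough in terms of $N$ and $q_{\min}$, then*

$$\mathcal E_K=O(K^{-1/2})\quad\Longleftrightarrow\quad1-\beta_K=O(K^{-1/4}).$$

Appendix C proves these results.

## 5 CONCLUSION

Balanced participation does not remove the selection bias of lagged RMS stabilization. Under round-robin arrivals with wide clipping, the floor first grows quadratically in $N\ln(1/\beta)$, then levels off at the heterogeneity, and finally grows almost linearly. The last regime disappears without the lag. Holding the denominator fixed during each round removes the floor altogether.

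## AI USE STATEMENT

An AI system produced the results, proofs, and text of this paper.

## REPRODUCIBILITY STATEMENT

No claim relies on numerical experiments. Apart from elementary analysis, the proofs use only the isoperimetric inequalities stated in Appendix A.1.

## A GEOMETRY AND UPPER BOUNDS

Write $W=\sqrt{N\theta}=N\sqrt h$. Since $h\le\ln2$,

$$h/2\le1-\beta\le h\le\nu\le he^{h/2},\qquad e^h-1\le2h.$$

The upper bounds on the floor use three properties of the positive function $\psi$: it is nondecreasing, $\psi(y)/y$ is nonincreasing, and $\sup\psi/\inf\psi\le\kappa$. These properties survive rescaling of its argument and of its value, so we may normalize $g$ and $\psi$ separately. The first two imply that $\ln\psi$ is 1-Lipschitz in $\ln y$.

### A.1 AUXILIARY ESTIMATES

For a nonzero profile, put $u_k=g_k/y_k$ and $\ell_k=\ln\big(y_k/(\sqrt\beta\,y_{k-1})\big)\ge0$.

**Lemma A.1.** *One has*

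$$\operatorname{av}(y^2)=\operatorname{av}(g^2),\qquad \frac{\max y}{\min y}\le e^{\theta/2},\qquad \operatorname{av}(2\ell)=h,\qquad u_k^2=\frac{1-e^{-2\ell_k}}{1-\beta},\qquad \operatorname{av}(u^2)\le1.$$

*Proof.* The first and fourth statements follow from $y_k^2=\beta y_{k-1}^2+(1-\beta)g_k^2$. The second follows from $y_{k+j}\ge\beta^{j/2}y_k$ and periodicity. The third is a telescoping sum, and Jensen's inequality then gives the fifth. □

We use the classical isoperimetric inequalities (Osserman, 1978). A simple closed curve of length $P$ encloses area at most $P^2/(4\pi)$ in the Euclidean plane. In the hyperbolic plane of curvature $-1$, it encloses area at most $\sqrt{P^2+4\pi^2}-2\pi$. Circles give equality.

Both bounds extend to the absolute signed area of any closed polygon. Perturb the polygon to general position and split it into simple loops. Each bound is convex in $P$ and vanishes at zero, so it is superadditive.

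### A.2 PROOFS OF LEMMA 2.1 AND PROPOSITION 2.1

*Proof of Lemma 2.1.* The recursion gives $\nu^2g_k^2=\frac{1-\beta}{\beta}(y_k^2-\beta y_{k-1}^2)$. By the half-plane distance formula,

$$\cosh d_k=\frac{\nu^2g_k^2+y_k^2+y_{k-1}^2}{2y_ky_{k-1}}=\frac12\left(\frac{y_k}{\beta y_{k-1}}+\frac{\beta y_{k-1}}{y_k}\right).$$

Since $y_k\ge\beta y_{k-1}$, this identifies $d_k$. The sum telescopes. □

*Proof of Proposition 2.1.* Join consecutive vertices by geodesics. If $\bar g=0$, this is a closed polygon of length $\theta$, and $\oint dX/y$ is its signed area by Stokes' theorem. Along side $k$, the coordinate $X$ is monotone and $|\ln(y/y_{k-1})|\le d_k$. Hence

$$\left|\int_{\text{side }k}\frac{dX}{y}-\frac{\nu g_k}{y_{k-1}}\right|\le\frac{\nu|g_k|}{y_{k-1}}(e^{d_k}-1).$$

Lemma A.1 gives $|g_k|/y_{k-1}\le\sqrt N e^{\theta/2}$. Also $\sum_k(e^{d_k}-1)\le e^\theta-1$. Summing and dividing by $\nu N\ge\theta$ yields

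$$|H(g)|\le\frac{\sqrt{\theta^2+4\pi^2}-2\pi}{\theta}+\frac{e^{3\theta/2}}{\sqrt N}.$$

For the converse, take a hyperbolic circle of length $\theta$. In terms of hyperbolic arclength $s$, write $dX=y\cos\varphi\,ds$ and $dy=y\sin\varphi\,ds$. Reparametrize by $dt=(1-\sin\varphi)\,ds$, whose density vanishes at only one point. The period is still $\theta$, because $\oint dy/y=0$.

Let $\gamma=dX/dt$. Then $\gamma^2dt=y^2(1+\sin\varphi)\,ds$, so $\gamma\in L^2$ and

$$\frac{d(y^2)}{dt}=\gamma^2-y^2,\qquad \int_0^\theta\gamma\,dt=0,\qquad \left|\int_0^\theta\frac\gamma y\,dt\right|=\sqrt{\theta^2+4\pi^2}-2\pi.$$

In particular, $y(t)^2=\int_0^\infty e^{-a}\gamma(t-a)^2\,da$.

Let $g_k$ be the average of $\gamma$ on $[(k-1)h,kh]$. Then $\bar g=0$, and the associated step functions converge to $\gamma$ in $L^2$. Substituting a step function into the last integral gives exactly $y_k^2$ at $t=kh$. Thus $\max_k|y_k-y(kh)|\to0$ and $H(g)\to\theta^{-1}\int_0^\theta\gamma/y\,dt$. □

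### A.3 LONG RMS MEMORY

**Lemma A.2.** *If $g$ is reversing and $\operatorname{av}(g^2)=1$, then*

$$\bar g\le\frac{\theta e^{3\theta}(1+\bar g)^2}{4\pi}+\frac{\theta}{2\sqrt N}.$$

*Proof.* Shift the indices so that $y_0=\min y$. All $y_k$ lie in $[e^{-\theta/2},e^{\theta/2}]$. The weights $p_k=\psi(y_0)/\psi(y_k)\le1$ satisfy

$$|p_k-p_{k-1}|\le|\ln(y_k/y_{k-1})|\le\min\{d_k,\ |y_k-y_{k-1}|/y_0\}.\tag{2}$$

The Euclidean distance from $Z_{k-1}$ to $Z_k$ equals $2\sqrt{y_ky_{k-1}}\sinh(d_k/2)\le e^\theta d_k$. By (2), replacing each height $y_k$ by $y_0p_k$ does not increase this distance.

Close the resulting Euclidean polygon with a horizontal segment at height $y_0$. That segment has length $\nu N\bar g$, so the perimeter is at most $\theta e^\theta(1+\bar g)$. Up to orientation, the signed area is

$$\nu Ny_0\left[\bar g-\operatorname{av}\Big(g_k\frac{p_{k-1}+p_k}{2}\Big)\right].$$

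Since $\nu Ny_0\ge\theta e^{-\theta/2}$, the isoperimetric inequality bounds the bracket by the first term of the claim.

Reversal gives $\operatorname{av}(g_kp_{k-1})\le0$. Finally, $|g_k|\le\sqrt N$, (2), and Lemma 2.1 give $|\operatorname{av}(g_k(p_k-p_{k-1}))|\le\theta/\sqrt N$. Combining these estimates proves the claim. □

### A.4 SHORT RMS MEMORY

Normalize $\bar g=1$ and $\psi(1)=1$. Write $z=\operatorname{var}(g)$ and $\omega=z/(1+z)$, so that $\phi(g)=1/z=1/\omega-1$. The properties of $\psi$ give

$$\min\{1,1/y\}\le\frac1{\psi(y)}\le\min\{\kappa,\ 1+1/y\}.\tag{3}$$

Define $Q_k=2g_k-\frac12|g_k|y_k-|u_k|$. By Cauchy–Schwarz and Lemma A.1,

$$\operatorname{av}(Q)\ge2-\frac{1+z}{2}-1=\frac{1-z}{2}.\tag{4}$$

The elementary inequality $2-y/2-1/y\le\min\{1,1/y\}$ and the definition of $Q_k$ give

$$Q_k\le g_k\min\{1,1/y_k\}\quad(g_k\ge0),\qquad Q_k\le-2|g_k|-|u_k|\quad(g_k<0).\tag{5}$$

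**Lemma A.3.** *With this normalization, $H^\circ(g)\ge(1-z)/2$.*

*Proof.* Equations (3) and (5) imply $g_k/\psi(y_k)\ge Q_k$ for every $k$. Apply (4). □

**Lemma A.4.** *Let $g$ be reversing with $z<1$. Let $I=\{1\le k\le N:g_k<0\}$ and $\Lambda=\sum_{k\in I}\ell_k$. Then*

$$\Lambda\le\theta\omega,\qquad \sum_{k\in I}\min\{\kappa\sqrt h\,|g_k|,\ e^{\ell_k}-1\}\ge\frac{(1-z)W}{4}.\tag{6}$$

*Proof.* Let $u^+=\max\{u,0\}$. Since $1\le\operatorname{av}(u^+y)$, Cauchy–Schwarz gives $1-\omega\le\operatorname{av}((u^+)^2)$. Apply Jensen's inequality to the sequence $2\ell_k\mathbf 1_{k\notin I}$, whose mean is $h-2\Lambda/N$:

$$\operatorname{av}((u^+)^2)\le\frac{1-\beta e^{2\Lambda/N}}{1-\beta}\le1-\frac{2\Lambda}{N(e^h-1)}\le1-\frac\Lambda\theta.$$

This proves the first claim.

If $g_k\ge0$, then $1/y_{k-1}\ge\sqrt\beta/y_k$, together with (3) and (5), gives $g_k/\psi(y_{k-1})\ge\sqrt\beta\,Q_k$.

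If $k\in I$, put $\epsilon_k=\min\{\kappa|g_k|,\ |u_k|(e^{\ell_k}-1)\}$. Since $|g_k|/y_{k-1}=\sqrt\beta\,|u_k|e^{\ell_k}$ and $2\sqrt\beta\ge1$, equations (3) and (5) give

$$\frac{|g_k|}{\psi(y_{k-1})}\le|g_k|+\sqrt\beta\,|u_k|+\epsilon_k\le-\sqrt\beta\,Q_k+\epsilon_k.$$

Summing and using (4),

$$0\ge NH(g)\ge\sqrt\beta\,N(1-z)/2-\sum_{k\in I}\epsilon_k.$$

Multiply by $\sqrt{h/2}$, and use $\beta\ge1/2$ and $|u_k|\le(1-\beta)^{-1/2}\le\sqrt{2/h}$. □

**Lemma A.5.** *If $g$ is reversing and $z\le1/2$, then*

$$\theta z\ge\max\left\{\ln(1+W/8),\ \frac{W\sqrt{\ln\kappa}}{24\kappa}\right\}.$$

*Proof.* Superadditivity of $\ell\mapsto e^\ell-1$ and (6) give $W/8\le e^\Lambda-1\le e^{\theta z}-1$. This is the first bound.

For the second, assume $\kappa<\infty$ and split the sum in (6). Indices with $\ell_k\le\frac12\ln\kappa$ contribute at most $\sqrt\kappa\,\Lambda\le\sqrt\kappa\,\theta z$. There are at most $2\theta z/\ln\kappa$ other indices. Since $\sum_Ig_k^2\le Nz$, Cauchy–Schwarz bounds their contribution by $\kappa\theta z\sqrt{2/\ln\kappa}$. Hence $W/8\le3\kappa\theta z/\sqrt{\ln\kappa}$. □

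**Lemma A.6.** *Fix $\delta\in(0,1)$. For all sufficiently large $W$, every reversing profile with $z\le1-\delta$ satisfies*

$$\theta\omega\ge2\ln W-3\ln\ln W-C_\delta.$$

*Proof.* We may assume $\theta\omega\le2\ln W$. Choose $k\in I$ maximizing $\ell_k$. From (6) and $e^\ell-1\le\ell e^\ell$, we get $\delta W/4\le\Lambda e^{\ell_k}$. Thus $e^{\ell_k}\ge\delta W/(8\ln W)$.

Also $(e^h-1)g_k^2\le2\theta z\le4\theta\omega\le8\ln W$. The recursion therefore gives

$$y_{k-1}^2=\frac{(e^h-1)g_k^2}{e^{2\ell_k}-1}\le C_\delta\frac{\ln^3W}{W^2}<1.\tag{7}$$

Such a small state forces many preceding gradients to be small. Let $n=\lfloor h^{-1}\ln(y_{k-1}^{-2})\rfloor$. Lemma A.1 gives $y_{k-1}^2\ge e^{-\theta}$, so $n\le N$. By Cauchy–Schwarz,

$$\sum_{j=0}^{n-1}|g_{k-1-j}|\le\left(\frac{y_{k-1}^2}{1-\beta}\sum_{j=0}^{n-1}\beta^{-j}\right)^{1/2}\le\frac{y_{k-1}e^{hn/2}}{\nu}\le\frac1h.$$

Now keep only these $n$ terms in the identity

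$$N\omega=\sum_{j=1}^N\Big(\frac{g_j}{1+z}-1\Big)^2.$$

Each term is at least $1-2|g_j|$, so $N\omega\ge n-2/h$. Hence $\theta\omega\ge\ln(y_{k-1}^{-2})-3$, and (7) completes the proof. □

## B LOWER BOUNDS AND PROOFS OF THEOREMS 3.1–3.3

### B.1 FOUR CONSTRUCTIONS

By scale invariance, each construction may choose $q_{\min}$, with $q_{\max}=\kappa q_{\min}$.

**Lemma B.1 (Three blocks).** *For every $\bar\theta$ there is $c>0$ with the following property. If $\theta\le\bar\theta$, there are $q_{\min}\in[c,1]$ and a profile with $\|g\|_\infty\le2$, $\bar g\ge c\theta$, and $H(g)\le-c\theta$.*

*Proof.* Let $n=\lfloor N/3\rfloor\ge N/5$. Start with $n$ entries equal to $-1$, followed by $n$ entries equal to $1$, followed by zeros. Then

$$y_k^2=1-(1-y_0^2)\beta^k\qquad(0\le k\le2n).$$

The state increases on this range and decreases afterwards. Thus $y_0$ is minimal and $y_0^2\le\operatorname{av}(g^2)\le2/3$. For $0\le k<n$, it follows that

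$$y_{k+n}^2/y_k^2\ge\rho^2:=1+\tfrac13\beta^n(1-\beta^n).$$

Choose $q_{\min}=y_n/\sqrt2$, so that $e^{-\theta}/5\le q_{\min}^2\le1$ by Lemma A.1. We have $y_k\le y_n\le y_{k+n}$. If either outer value is clipped, then $\psi(y_{k+n})/\psi(y_k)\ge\sqrt2\ge\rho$. Otherwise this ratio is at least $\rho$ by the last display.

Let $P_-$ and $P_+$ be the sums of the weights $1/\psi(y_{k-1})$ over the negative and positive blocks. We have shown $P_-\ge\rho P_+$. Also $P_+\ge n$.

Now multiply the positive entries by $\lambda=\rho^{1/3}$, keeping the thresholds. Every denominator changes by a factor in $[1,\lambda]$. The new profile satisfies

$$N\bar g=n(\lambda-1),\qquad NH\le\lambda P_+-P_-/\lambda\le-n(\lambda-1).$$

For $\theta\le\bar\theta$, the quantity $\lambda-1$ is at least a positive constant times $\theta$. □

**Lemma B.2 (Sorted quantiles).** *Fix $0<\mu<1/(4\pi)$. For all sufficiently small $\theta$ and sufficiently large $N$, some strictly reversing profile has $\phi(g)=\mu^2\theta^2$.*

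*Proof.* Define $\gamma$ on $(0,1)$ by $\gamma=-\tan\varphi$ and $dt=\frac2\pi\cos^2\varphi\,d\varphi$, for $|\varphi|<\pi/2$. Then $\int\gamma=0$, $\int\gamma^2=1$, and $\int_0^t(\gamma^2-1)=-\sin(2\varphi)/\pi$. Consequently,

$$J(\gamma):=\int_0^1\gamma(t)\int_0^t(\gamma(s)^2-1)\,ds\,dt=\frac1{\pi^2}\int_{-\pi/2}^{\pi/2}\sin^2(2\varphi)\,d\varphi=\frac1{2\pi}.$$

Let $a_1,\dots,a_N$ be the averages of $\gamma$ on $N$ equal cells, rescaled so that $\operatorname{av}(a^2)=1$. Their step function converges to $\gamma$ in $L^2$, and $J$ is continuous on $L^2$. The diagonal cells contribute $O(N^{-1/2})$, since $|a_k|\le\sqrt N$. Hence

$$J_N:=N^{-2}\sum_{j<k}a_k(a_j^2-1)\longrightarrow\frac1{2\pi}.$$

Take $g_k=a_k+\mu\theta$ and $q_{\min}=1/\sqrt2$. Lemma A.1 gives $y_k^2=1+O(\theta)$, so clipping is inactive. Uniformly in $N$ and $1\le k\le N$,

$$y_{k-1}^2-y_0^2=(1-\beta)\sum_{j=1}^{k-1}(g_j^2-y_{j-1}^2)=h\sum_{j=1}^{k-1}(a_j^2-1)+O(\theta^2).$$

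Expanding $y_0/y_{k-1}$ and using $\operatorname{av}|g|=O(1)$ gives

$$y_0H(g)=\theta(\mu-J_N/2)+O(\theta^2).$$

This is negative in the stated range. □

**Lemma B.3 (Two levels).** *Fix $b\in(0,1)$ and $\alpha<1/2$ with $\alpha>(1-\alpha)b$. If $\kappa\ge1/b$ and $\theta$ is sufficiently large, some profile with positive mean has both $H<0$ and $H^\circ<0$. As $\theta\to\infty$, it satisfies*

$$\phi(g)\to\frac{(\alpha-(1-\alpha)b)^2}{\alpha(1-\alpha)(1+b)^2}.$$

*Proof.* Take $\lfloor\alpha N\rfloor$ entries equal to $1$, followed by entries equal to $-b$, and let $q_{\min}=b$. All $y_k$ lie in $[b,1]$, so clipping is inactive.

At an entry preceded by $j$ entries of the same block, both $y_{k-1}^2$ and $y_k^2$ are within $\beta^j$ of $g_k^2$. Both normalized updates are therefore within $\beta^j/(2b^2)$ of $\operatorname{sign}(g_k)$. Summing over the two blocks gives

$$H,\ H^\circ\le2\alpha-1+\frac{2}{b^2\theta}.$$

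The limit of $\phi$ follows because $N\ge\theta\to\infty$. □

**Lemma B.4 (Draining the state).** *Let $m\ge1$ be an integer, and let $B,R\ge1$ be finite with $R\le\kappa$. Suppose*

$$mR\sqrt B\ge W,\qquad T:=\frac{\theta}{m(2\ln R+10B)}>1.$$

*Then some strictly reversing profile has $\phi(g)\ge T-1$.*

*Proof.* Set $b=\sqrt{B/(1-\beta)}$, $n=\lceil h^{-1}\ln(2BR^2)\rceil$, and $q_{\min}=1/R$. Use $m$ blocks, each consisting of $n$ zeros followed by $-b$, and fill the remaining positions with ones.

We have $hn\le2\ln R+2B$ and $h(b+1)^2\le8B$. Therefore

$$S:=m\big(n+(b+1)^2\big)\le N/T<N.$$

In particular, the blocks fit. Since $\sum_k(g_k-1)^2=S<N$, the mean is positive, and

$$\frac1{1+\phi(g)}=\min_{t\in\mathbb R}\operatorname{av}\big((tg-1)^2\big)\le\frac SN\le\frac1T.$$

After each negative entry, $y^2\ge B\ge1$. During the ones, $y$ is nonincreasing and remains at least one. Thus each entry equal to one contributes at most one to $NH$.

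The maximum $Y$ of $y$ is attained just after a negative entry. Hence $Y^2\le\beta^nY^2+B$, which gives $Y^2\le2B$. Just before any negative entry, $y^2\le\beta^nY^2\le R^{-2}$, so that entry contributes exactly $-bR$. Since $b\ge\sqrt{B/h}$, we conclude that $NH<N-mbR\le0$. □

### B.2 PROOFS OF THE THEOREMS

*Proof of Theorem 3.1.* We begin with the upper bound. In Lemma A.2, $\bar g\le1$ and $\phi=\bar g^2/(1-\bar g^2)$. Hence $\Phi\le C\theta^2$ for $\theta\le\theta_0$, where $\theta_0\le1$ is an absolute constant.

For $\theta\ge\theta_0$, we have $\ln(1+W/8)\ge c\ln N$. Lemma A.5 then gives $\Phi\le\max\{2,C\theta/D\}$. In this range $1+\theta/D\le C\theta^2$, because $D>1$. This proves the upper bound.

For the lower bound, Lemma B.3 with $(\alpha,b)=(2/5,1/2)$ gives $\Phi\ge c$ for $\theta\ge\theta_1$, where $\theta_1\ge1$ is an absolute constant. Lemma B.1 gives $\Phi\ge c\theta^2$ for $\theta\le\theta_1$. It remains to show $\Phi+1\ge c\theta/D$ for $\theta\ge\theta_1$. We use Lemma B.4, noting that $\Phi+1\ge T$ is trivial when $T\le1$.

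If $\kappa\ge W$, take $m=B=1$ and $R=W$. Since $W\le N$,

$$\Phi+1\ge\frac{\theta}{\ln(N\theta)+10}\ge\frac{\theta}{12D}.\tag{8}$$

If $\kappa<W$, take $R=\kappa$, $B=2\ln\kappa$, and $m=\lceil W/(\kappa\sqrt B)\rceil$. Then $m(2\ln R+10B)=22m\ln\kappa\le22D$. □

*Proof of Theorem 3.2.* For (a), Lemma A.2 first gives $\bar g=O(\theta)$. Substituting this back gives $\bar g\le(1+o(1))\theta/(4\pi)$. Lemma B.2 supplies the matching lower bound.

For (b), note that $W\to\infty$ and $2\ln W=\ln(N\theta)$. For every fixed $\delta\in(0,1)$, Lemma A.6 gives

$$\Phi+1\le\max\Big\{1+\frac1{1-\delta},\ (1+o(1))\frac{\theta}{\ln(N\theta)}\Big\}.$$

Since $\kappa\to\infty$, Lemma B.3 applies with $\alpha$ arbitrarily close to $1/2$ and $b$ arbitrarily small. It gives $\liminf\Phi\ge1$. Together with (8), these bounds show that $\Phi+1\sim\max\{2,\theta/\ln(N\theta)\}$, which is equivalent to the claim. □

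*Proof of Theorem 3.3.* By Lemma A.3, $H^\circ\le0$ forces $z\ge1$, so $\Phi^\circ\le1$. Lemma B.3 gives the limit as above. □

## C CONVERGENCE PROOFS

### C.1 PROOF OF THEOREM 4.1

*Part (a).* Fix a coordinate $j$ and let $g_i=\partial_jf_i(x_\infty)$. The arriving gradients approach this periodic profile, so the RMS state approaches its periodic state. The displacement of coordinate $j$ in round $t$ is therefore $-N\eta_t(H(g)+o(1))$.

Convergence and $\sum_t\eta_t=\infty$ force $H(g)=0$. Since $H$ is odd, either $\bar g=0$ or one of $\pm g$ is reversing. In both cases $\bar g^2\le\Phi\operatorname{var}(g)$. Sum over $j$. The unlagged proof is identical.

*Part (b).* Write $\mu=|H(g)|$, $\eta=\sup_t\eta_t$, and $\Gamma=\sup_t\Gamma_t$. Note that $\mu\le\|g\|_\infty/q_{\min}$, so taking $c$ small makes $\eta$ and $\Gamma$ small. Shift the profile's indices so that $G_k=g_k+x_{k-\tau_k}-\bar g$.

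*Boundedness.* Put $R=2\|g\|_\infty+2$ and $A=4R/q_{\min}$, and require $\Gamma\le1$ and $AN\eta\le1$. As long as the iterates lie in $[-R,R]$, every step has size at most $A\eta$. A first exit $x_{k+1}>R$ would imply $x_{k-\tau_k}>R-1$, and hence $G_k>0$. But then $r_k+e_k\le0$, a contradiction. The lower endpoint is symmetric.

*A barrier above $\bar g$.* Let $k$ belong to round $t$, and put $k'=tN$. For $j<k$,

$$|G_j-g_j|\le|x_{k'}-\bar g|+A\eta(2N+k-1-j).$$

Both $\sqrt{v_{k-1}}$ and $y_{k-1}$ are geometrically weighted $\ell_2$ norms. Minkowski's inequality gives

$$|\sqrt{v_{k-1}}-y_{k-1}|\le|x_{k'}-\bar g|+C\eta/h+Ce^{-hk'/2},$$

where the last term accounts for $v_{-1}=0$. The function $1/\psi$ is bounded by $q_{\min}^{-1}$ and is $q_{\min}^{-2}$-Lipschitz. Summing over the round yields

$$x_{k'+N}-x_{k'}\ge N\eta_t\Big[\mu-C_1\big(|x_{k'}-\bar g|+\eta/h+e^{-hk'/2}+\Gamma\big)\Big].\tag{9}$$

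Here $C_1$ depends only on the quantities allowed in the statement. Enlarge it so that $\varrho=\mu/(4C_1)\le1/2$, and set $k_0=2/(h\varrho)$. For sufficiently small $c$,

$$\eta/h\le\varrho,\qquad\Gamma\le\varrho,\qquad AN\eta\le\varrho/2,\qquad A\eta(k_0+N)\le1/2.$$

The last inequality keeps $x_k\ge\bar g+1/2$ up to the first round start $k'\ge k_0$. From then on, $e^{-hk'/2}\le\varrho$.

A later round starting in $[\bar g+\varrho/2,\bar g+\varrho]$ has nonnegative displacement by (9). A round starting above that interval moves by at most $\varrho/2$. By induction, every round starts at or above $\bar g+\varrho/2$, and so $x_k\ge\bar g$ for all $k$. Since $f'(x)=x$, the lower bound follows.

*Convergence.* Let $\mathcal H(x)=H(g+(x-\bar g)\mathbf 1)$, which is continuous. Repeat the comparison using the profile at $x_{tN}$, and bound the weighted $\ell_2$ norm by the corresponding $\ell_1$ norm. This gives

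$$x_{(t+1)N}=x_{tN}-N\eta_t\mathcal H(x_{tN})+\varepsilon_t,\qquad |\varepsilon_t|\le C'\eta_t\Big(\Gamma_t+e^{-\theta t/2}+\sum_{s\le t}e^{-\theta(t-s)/2}\eta_s\Big),$$

where $C'$ may also depend on $\beta$. Under the additional hypotheses, $\sum_t|\varepsilon_t|<\infty$ and the steps tend to zero.

If the bounded sequence did not converge, it would cross some interval infinitely often in both directions. Choose a subinterval on which $\mathcal H\ge0$ throughout or $\mathcal H\le0$ throughout. In one of the two directions, all progress within that subinterval comes from the summable errors. Only finitely many crossings in that direction are possible, a contradiction. □

### C.2 PROOF OF THEOREM 4.2

Write $\bar p=1/q_{\min}$, $\underline p=1/q_{\max}$, and $P_k=\operatorname{Diag}(\psi(\sqrt{v_{k-1}}))^{-1}$. Put $a_i=\nabla f_i-\nabla f$ and $k'=N\lfloor k/N\rfloor$. Define

$$S=\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2,\qquad\Sigma=S+K(\sigma^2+\zeta^2).$$

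Assume $\Gamma\le1$. Below, $C$ depends only on the quantities listed in the theorem.

*Reduction to one model per round.* We have $\|\nabla f_i(x)\|\le\|\nabla f(x)\|+\sqrt N\zeta$, and each iterate serves as a snapshot at most $\tau_{\max}+1$ times. Hence $\sum_k\mathbb E\|G_k\|^2\le C\Sigma$ and

$$\sum_{k<K}\mathbb E\big(\|x_{k+1}-x_k\|^2+\|x_k-x_{k'}\|^2+\|x_k-x_{k-\tau_k}\|^2\big)\le C\eta^2\Sigma.\tag{10}$$

Sum the smoothness inequality for $f$ and divide by $\eta$. The noise term has mean zero because $P_k$ is determined by the past. Young's inequality gives

$$\eta^{-1}|\langle\nabla f(x_k),e_k\rangle|\le\tfrac18\underline p\,\|\nabla f(x_k)\|^2+C\Gamma^2\|G_k\|^2.$$

Replace $\nabla f_{i_k}(x_{k-\tau_k})$ by $\nabla f(x_k)+a_{i_k}(x_k)$. In the inner product containing $a_{i_k}$, then replace $x_k$ by $x_{k'}$. By smoothness, Cauchy–Schwarz, and (10), these replacements cost at most $C\eta\Sigma$ in total. Since $P_k\succeq\underline pI$,

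$$\tfrac78\underline p\,S\le\frac{f(x_0)-f_*}{\eta}+C(\eta+\Gamma^2)\Sigma+\mathbb E\mathcal B,\qquad \mathcal B=\Big|\sum_{k<K}\langle\nabla f(x_{k'}),P_ka_{i_k}(x_{k'})\rangle\Big|.\tag{11}$$

*Oscillation of the weights.* Let $p_{k,j}$ be the $j$th diagonal entry of $P_k$. From $v_k\ge\beta v_{k-1}$ we get $p_{k,j}\ge e^{-h/2}p_{k+1,j}$, and so $p_{k+1,j}-p_{k,j}\le h\bar p/2$. In round $t$, therefore,

$$p_{(t+1)N,j}-\theta\bar p/2\le p_{k,j}\le p_{tN,j}+\theta\bar p/2.$$

The range $o_{t,j}$ of these weights over the round satisfies

$$o_{t,j}\le\min\{\bar p,\ \theta\bar p+p_{tN,j}-p_{(t+1)N,j}\}.\tag{12}$$

Let $\zeta_j(x)^2=N^{-1}\sum_ia_{i,j}(x)^2$ and $b_j(x)=|\partial_jf(x)|\,\zeta_j(x)$. Because $\sum_ia_i=0$, we may subtract the midpoint of the weights in each round. This gives

$$\mathcal B\le\frac N2\sum_{t,j}b_j(x_{tN})\,o_{t,j},\qquad \sum_jb_j(x)\le\zeta\|\nabla f(x)\|.$$

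The vector $(\zeta_j(x))_j$ is $L$-Lipschitz, by the triangle inequality for standard deviations. Consequently,

$$\sum_j|b_j(x')-b_j(x)|\le L\|x'-x\|\big(\zeta+\|\nabla f(x)\|\big).$$

Summation by parts and (10) now give

$$\mathbb E\sum_{t,j}b_j(x_{tN})\big(p_{tN,j}-p_{(t+1)N,j}\big)\le\bar p\,\zeta\|\nabla f(x_0)\|+C\eta\Sigma.$$

Set $\vartheta=\min\{\theta,1\}$. Use the first bound in (12) if $\theta>1$ and the second otherwise. Replacing $x_{k'}$ by $x_k$ once more and applying Young's inequality,

$$
\begin{aligned}
\mathbb E\mathcal B&\le\frac{\vartheta\bar p\zeta}{2}\sum_{k<K}\mathbb E\|\nabla f(x_k)\|+C\zeta\|\nabla f(x_0)\|+C\eta\Sigma\\
&\le\tfrac38\underline p\,S+\frac{K\vartheta^2\bar p^2\zeta^2}{4\underline p}+C\zeta^2+C\eta\Sigma.
\end{aligned}
$$

Insert this in (11), choose $c$ so that $C(\eta+\Gamma^2)\le\underline p/4$, and divide by $K\underline p/4$. This proves the bound. If $P_k$ is constant on each round, then $\mathcal B=0$, which proves the last statement. □

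### C.3 PROOF OF COROLLARY 4.1

Sufficiency follows from Theorem 4.2, since $\theta\le2N(1-\beta)$.

For necessity, apply Lemma B.1 with $\bar\theta=N\ln2$, and rescale its profile to the given thresholds. The resulting profiles are bounded uniformly in $\beta$ and satisfy $\bar g\ge ch$ and $H(g)\le-ch$. For large enough $M$, the instances in Theorem 4.1(b) therefore belong to the stated class.

If $K^{1/4}h_K\to\infty$ along a subsequence, the stepsize and anchor conditions of that theorem eventually hold along it. Then $\mathcal E_K\ge\bar g^2\ge c^2h_K^2$, which is not $O(K^{-1/2})$. □

## D LIMITATIONS

The floors are worst-case over client gradients and their cyclic order. They do not describe a typical order or fresh random reshuffling. The sharp upper bounds concern convergent runs with exact gradients. Theorem 4.2 needs neither restriction, but we do not claim that its dependence on $\kappa$ is optimal. At fixed $\theta$, we determine the limiting drift exactly and the floor only up to constants.

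The analysis uses one local step and unit staleness weight. It does not cover momentum or the cache-calibrated base update in HERA's CIFAR experiments. Finally, in HERA's parametrization the hard instances scale with the client stepsize, as in Section 2.1. The constants in HERA's bound do not depend on that scale, so the instances constrain any improvement of the same form. For a fixed instance with bounded gradients and fixed $q_{\min}$, a sufficiently small client stepsize makes HERA's RMS normalization inactive.
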